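# How Many Samples Can a Network Bootstrap Create?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment on $N$ interacting units over $T$ periods records $NT$ outcomes but only $T$ population averages. The network bootstrap of Shirani et al. (2025) splits the population into batches to obtain more samples for estimation and validation. We ask how many samples of the interference mechanism any such procedure can obtain. For causal message passing on an unobserved Gaussian network with heterogeneity $\sigma$, the answer is of order $\sigma^4T^2$ when $\sigma^{-4}\le T\le N$. Every *pair* of periods contributes a sample, and these samples are reached by batching units on their past outcome residuals. We prove a finite-sample guarantee for a forward cross-validation rule built on this idea. It holds for nonlinear dynamics and every non-adaptive design, without stationarity or mixing. For stable dynamics, we show that the rule attains the minimax rate over Hölder classes and that no non-adaptive design does better. Fixed network heterogeneity can therefore help the experimenter. In a simple A/B test, it improves the optimal error for the total treatment effect from at least $T^{-1/2}$ to $T^{-1}$.

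## 1. Introduction

Consider a utility that sends conservation messages to randomly chosen households and records their daily consumption. Households also react to what their acquaintances consume, and the utility does not know who is acquainted with whom. To predict the result of messaging everyone, it must learn how one household's consumption moves another's. We call this response the *message function* and denote it by $g$.

Let $Y_t^i(w)$ be the outcome of unit $i$ in period $t$ under a treatment allocation $w$. The targets are the expected counterfactual evolution and the total treatment effect,
$$
\mathrm{CFE}_t(w)=\mathbb E\Big[\frac1N\sum_{i=1}^NY_t^i(w)\Big],\qquad \mathrm{TTE}_t=\mathrm{CFE}_t(\mathbf 1)-\mathrm{CFE}_t(\mathbf 0).
$$

Shirani et al. (2025) estimate these quantities from batches of units with different treatment histories, and they cross-validate candidate estimators on the batch averages. Their method lies between a population-level regression with $T$ observations and a unit-level regression with $NT$. They leave the optimal batching strategy open.

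In their batch equations, however, the interference term is the same for all batches. New batches supply new values of a unit's direct response, but $g$ still enters through $T$ population averages. This suggests a prior question: *how many samples of $g$ does the experiment contain?*

The answer lies in the term that they identify as network heterogeneity noise. A unit whose outcome was unexpectedly high after period $s$ probably listens to units that sent high messages in period $s$. Since the network persists, the same receivers respond to the same senders in every later period $t$. Each pair $(s,t)$ thus gives a new measurement of $g$.

We make three contributions. First, we prove that forward cross-validation among $M$ candidates, one of them correct, selects a message function with squared error $O(\log M/(\sigma^4T^2))$ (Theorem 5.1). Second, we determine the minimax rate for a $\beta$-smooth message function. It equals the rate of ordinary regression with $\sigma^4T^2$ independent observations, with no logarithmic loss (Theorem 5.2). Third, we transfer the gain to counterfactual evolutions and prove a matching worst-case lower bound (Theorems 5.3 and 5.4).

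Section 2 discusses earlier work, and Section 3 presents the model and an example. Section 4 constructs the new batches, Section 5 states the main results, and Section 6 concludes. All proofs are in the appendices.

## 2. Related Literature

With an unknown network, total effects can be estimated by changing the treated share over time, provided that outcomes are additive or of low degree in the treatments (Yu et al., 2022; Cortez et al., 2022). Causal message passing instead fits the large-population state evolution (Shirani and Bayati, 2024; Bayati et al., 2024). The consistency theorem of Shirani et al. (2025) assumes affine outcome functions and consistent parameter estimates, and their cross-validation has no risk bound. Later work studies when evolution equations exist (Shirani and Bayati, 2025) and tests the method on real experiments (Tan et al., 2026). Our information comes from fluctuations that vanish in the state evolution limit.

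The closest method is that of van Meegen et al. (2021). Building on the network-averaged law of Ben Arous and Guionnet (1995), they use a large-$N$ likelihood to fit random neuronal networks, compare transfer functions, and predict individual units. Our validation score is the exact discrete-time form of that likelihood, and we do not claim it as new. Our contribution is to determine its statistical resolution and to show that this resolution is optimal.

Nonparametric rates for interaction functions are available when the network is known and homogeneous (Wang et al., 2023; Belomestny et al., 2024). Lang et al. (2024) estimate an unknown network jointly with a parametric interaction function from many trajectories. Their experiments indicate that this takes of order $N^2$ scalar observations. We use one trajectory, and $T$ may be far smaller than $N$.

Second moments have long been used to identify social interactions (Graham, 2008). The use of pairs of observations to measure a signal whose coefficients cannot be learned goes back to Haseman and Elston (1972); see also Kong and Valiant (2018). Here the regressors are generated by the unknown network itself, through nonlinear feedback. Our proofs use the likelihood argument of Barron and Cover (1991), an inequality of Maurey (1991), and the Gaussian decomposition of Li and Wei (2022) as adapted by Shirani et al. (2025).

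## 3. The Mechanism Estimation Problem

### 3.1. Experimental Design and Outcome Specification

We study the following case of the specification of Shirani et al. (2025), in which treatment spreads through outcomes:
$$
Y_{t+1}=A\,g(Y_t)+h(Y_t,W_{t+1})+\epsilon_t,\qquad t=0,\dots,T-1. \tag{3.1}
$$
Here $Y_t\in\mathbb R^N$, $W_t\in\{0,1\}^N$, and functions act coordinatewise. Throughout, $8\le T\le N$.

**Assumption 3.1 (Gaussian interference).** We have
$$
A=\frac{\mu}{N}\mathbf 1\mathbf 1^\top+\frac{\sigma}{\sqrt N}Z,\qquad Y_0=m_{-1}+\sqrt{v_{-1}}\,e_{-1},
$$
where $|\mu|\le1$, $0\le\sigma\le1$, $m_{-1}\in[-1,1]^N$ and $v_{-1}\in[1,2]$. All entries of $Z,e_{-1},\epsilon_0,\epsilon_1,\dots$ are independent standard Gaussians. The *design* $(W,m_{-1},v_{-1})$ is independent of them and is otherwise arbitrary.

**Assumption 3.2 (Saturating messages).** The functions $g$ and $h$ are measurable and bounded by one in absolute value, and $g(y)=\operatorname{sign}(y)$ for $|y|\ge1$.

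We write $\mathcal G$ for this class of message functions and $\|u\|_2^2=\int_{-1}^1u^2$. The saturation levels fix the location and scale of $g$. A *specification* is a tuple $\theta=(g,h,\mu,\sigma)$ satisfying both assumptions.

The experimenter observes the design and $Y_0,\dots,Y_T$, but not $A$. We denote the law of the data by $P_\theta$; it averages over the network. Finally, put
$$
n=T+\sigma^4T^2 .
$$

### 3.2. An Illustrative Example

Let the $W_t^i$, $t\ge0$, be independent fair coins. Take $h(y,w)=w-\frac12$, $\mu=\frac1{16}$ and $0\le\sigma\le\frac1{30}$. For $0<\delta\le1$, set $g_\pm=g_*\pm\delta\psi$, where
$$
g_*(y)=\operatorname{sign}(y)\min\{1,(2|y|-1)_+\},\qquad 
\psi(y)=\operatorname{sign}(y)\big(\min\{|y|,\tfrac12-|y|\}\big)_+ .
$$
The functions $g_\pm$ are odd and have the same square. By continuity, some $v\in[1,2]$ solves $v=1+\sigma^2\mathbb Eg_\pm(V)^2$, where $V$ is an equal mixture of $\mathcal N(\pm\frac12,v)$.

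Start from $m_{-1}=W_0-\frac12\mathbf 1$ and $v_{-1}=v$. Counterfactuals change the treatments from period 1 onward. Call the two specifications $\theta_\pm$.

**Proposition 3.1.** *The effects satisfy $\mathrm{TTE}_2^{\theta_+}-\mathrm{TTE}_2^{\theta_-}\ge c\delta-CN^{-1/2}$ for universal $c,C>0$. Yet for each $\alpha>0$ there is $C_\alpha$ such that, if $T\le\sqrt N/C_\alpha$, then under either specification*
$$
\sum_{t=0}^T|Y_t-V_t|^2\le C_\alpha n
$$
*with probability at least $1-\alpha$. Here $|\cdot|$ is the Euclidean norm and $V_t=W_t-\frac12\mathbf 1+\sqrt v\,e_{t-1}$, with $e_{-1},e_0,\dots$ independent standard Gaussian vectors, independent of $W$.*

The panel $V$ has no interference at all. For fixed $T$ and $N\to\infty$, every growing treatment-based batch therefore has the same limiting law under $\theta_+$ and $\theta_-$, although their effects differ. Nevertheless, Theorem 5.1 distinguishes them with error probability at most $Ce^{-c\sigma^4T^2\delta^2}+Ce^{-cN}$.

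## 4. An Outcome-based Network Bootstrap

Given a specification $\theta$, let $g_t=g(Y_t)$, let $\bar g_t$ be its average over units, and define
$$
b_t=\mu\bar g_t\mathbf 1+h(Y_t,W_{t+1}),\qquad 
K=\Big(\frac{\langle g_s,g_t\rangle}{N}\Big)_{0\le s,t<T},\qquad 
\Sigma=I+\sigma^2K=LL^\top ,
$$
where $L$ is the Cholesky factor. Recursively, set
$$
m_t=b_t+\sum_{s<t}L_{ts}e_s,\qquad v_t=L_{tt}^2,\qquad e_t=\frac{Y_{t+1}-m_t}{\sqrt{v_t}}. \tag{4.1}
$$
Let $\mathcal F_t$ be generated by the design and $Y_0,\dots,Y_t$. Both $m_t$ and $v_t$ are $\mathcal F_t$-measurable. Moreover $v_t\in[1,2]$, because $\Sigma\succeq I$ and $\Sigma_{tt}\le2$.

**Lemma 4.1 (Prediction rule).** *Under $P_\theta$, the law of $Y_{t+1}$ given $\mathcal F_t$ is $\mathcal N(m_t,v_tI)$. In particular, the $e_t$ are independent standard Gaussian vectors.*

Informally, each residual vector $e_s$ defines a weighted batch. For $T\ll N$, the vectors $e_s/\sqrt N$ are nearly orthonormal. Thus, for $t>s$, the batch statistic $\langle e_s,Y_{t+1}-b_t\rangle/\sqrt N$ measures $\sqrt NL_{ts}$ with noise of order one.

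In turn, $\sqrt NL_{ts}$ is a weighted sum of the messages $g(Y_t^j)$, with fluctuations of order $\sigma^2$. There are about $T^2/2$ such measurements, and each has a signal-to-noise ratio of order $\sigma^4$. The next section makes this count rigorous.

## 5. Forward Cross Validation

### 5.1. The Algorithm and Its Guarantee

We validate each period against forecasts made from the earlier periods, following the prequential principle of Dawid (1984).

**Algorithm 1 (Forward cross-validation).** *Input:* the data and a list $\mathcal M$ of $M$ specifications, fixed in advance.

1. For each candidate, compute $m_t$ and $v_t$ from (4.1).
2. Compute its score $\sum_{t<T}\big(|Y_{t+1}-m_t|^2/v_t+N\log v_t\big)$.
3. Return a candidate $\hat\theta=(\hat g,\hat h,\hat\mu,\hat\sigma)$ with the smallest score.

Each candidate costs $O(NT^2)$ operations. For $0<\alpha<1/4$, put $R=\log(M/\alpha)$ if the true specification $\theta$ is in $\mathcal M$. Otherwise put
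$$
R=\log(M/\alpha)+\alpha^{-1}\Big(1+\min_{\theta'\in\mathcal M}\mathrm{KL}(P_\theta\|P_{\theta'})\Big).
$$

**Theorem 5.1 (Validation).** *There are universal $c,C>0$ such that, for every design, specification $\theta$ and list $\mathcal M$, with probability at least $1-3\alpha-Ce^{-cN}$,*
$$
\sigma^4T^2\,\|\hat g-g\|_2^2\le CR .
$$

No continuity or stability is assumed, and the candidates may disagree about all of $g,h,\mu$ and $\sigma$. If $\theta$ lies in a Lipschitz-parametrized family with $p$ bounded parameters, a fine grid gives $R=O(p\log N)$ for fixed $\alpha$, by Lemma A.1.

### 5.2. The Effective Sample Size

Fix $\beta\ge1$, $\Lambda\ge2$ and $\rho\in[\frac12,1)$. Let $\mathcal G_\beta$ consist of the $\Lambda$-Lipschitz $g\in\mathcal G$ whose derivative of order $k=\lceil\beta\rceil-1$ is $(\beta-k)$-Hölder on $[-1,1]$ with constant $\Lambda$. Call $(h,\mu,\sigma)$ *stable* if
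$$
\Lambda(|\mu|+3\sigma)+\max_w\operatorname{Lip}h(\cdot,w)\le\rho .
$$
Let $\mathcal H$ be a class of direct terms $h$ that has a sup-norm $N^{-3}$-net of size at most $\exp(\log^3N)$. Any fixed parametric family as above qualifies for large $N$.

**Theorem 5.2 (Minimax rate).** *There are $c,C>0$, depending only on $(\beta,\Lambda,\rho)$, such that the following holds for every design, all $N\ge C$, and $(\log N)^{8\beta+4}\le T\le N$.*

*(a) Fix any stable $(h,\mu,\sigma)$. Every estimator $\tilde g$, even one that knows this triple, satisfies*
$$
\sup_{g\in\mathcal G_\beta}P_\theta\Big(\|\tilde g-g\|_2^2\ge c\,n^{-2\beta/(2\beta+1)}\Big)\ge\frac12 .
$$

*(b) Suppose $\sigma^4T\ge1$. There is a list, depending only on $\sigma,N,T$ and the classes, such that for every $g\in\mathcal G_\beta$ and every stable $(h,\mu,\sigma)$ with $h\in\mathcal H$, Algorithm 1 achieves*
$$
\|\hat g-g\|_2^2\le C\alpha^{-1}n^{-2\beta/(2\beta+1)}
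$$
*with probability at least $1-3\alpha-Ce^{-cN}$.*

This is the classical rate for regression with $n$ observations. For fixed $\sigma>0$ it equals $T^{-4\beta/(2\beta+1)}$, and within the stated range it does not improve with $N$.

Part (a) applies to every batching scheme, including unit-level estimation. When $\sigma=0$, it says that no bootstrap creates more than order $T$ samples of $g$.

### 5.3. Consequences for Counterfactual Evolutions

**Theorem 5.3 (Counterfactual error).** *Suppose that $\sigma\ge\sigma_0>0$ and that each arm contains at least $\pi_0N$ units in period 1. For the truth and for every candidate, suppose that $g$ and $h(\cdot,w)$ are $\Lambda$-Lipschitz, and that $h(\cdot,w)$ is constant on each of $(-\infty,-1]$ and $[1,\infty)$. Then, with probability at least $1-4\alpha-Ce^{-cN}$, simultaneously for all allocations $w$ and periods $t$,*
$$
\big|\mathrm{CFE}^{\hat\theta}_t(w)-\mathrm{CFE}^{\theta}_t(w)\big|
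\le\frac{C_t\sqrt R}{|\bar g_1-\bar g_0|}\Big(\frac1T+\frac1{\sqrt N}\Big).
$$
*The constant $C_t$ depends only on $t,\Lambda,\sigma_0,\pi_0$. If every candidate has the true $\mu$, the denominator can be dropped.*

The denominator measures how much the start of the experiment moves the average message. This single movement determines $\mu$ once $g$ has been learned.

**Theorem 5.4 (Lower bound for the total effect).** *There are universal $a,c>0$ with the following property. Let $T\le c\sqrt N$ and take $\delta=a/\sqrt n$ in the example of Section 3.2. Under one of $\theta_\pm$, any estimator of $\mathrm{TTE}_2$ has error at least*
$$
\frac{c}{\sqrt{T+\sigma^4T^2}}
$$
*with probability at least $0.4$.*

Hence the term $1/T$ in Theorem 5.3 cannot be improved, even with two candidates and known $\mu$. In this A/B test, a homogeneous network forces error $T^{-1/2}$, while a heterogeneous one allows error $T^{-1}$.

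The gain survives without a parametric model. For $T\le\sqrt N$, the list of Theorem 5.2(b) turns the bound of Theorem 5.3 into one of order $T^{-2\beta/(2\beta+1)}\le T^{-2/3}$.

## 6. Concluding Remarks

A persistent network lets an experimenter reuse every past period as a batch. This raises the number of samples of the interference mechanism from $T$ to $\sigma^4T^2$, and no procedure obtains more.

The analysis relies on Gaussian weights with a common mean, Gaussian noise of known variance, and messages that depend on outcomes alone. It does not cover adaptive designs or time-varying networks. The list in Theorem 5.2(b) is exponentially large, so an efficient nonparametric implementation also remains open.

# Appendices

**Organization.** Appendix A proves Lemma 4.1 and Theorem 5.1. Appendix B proves Theorem 5.2. Appendix C proves Theorem 5.3, Proposition 3.1 and Theorem 5.4. Appendix D states the outside results on concentration that we use.

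## A. Technical Results

### A.1. Notation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $c,C$ may change between lines. We condition on the design except in Section C.2.

A prime marks a quantity computed from the same data with another specification $\theta'$. The matrices $E,G,B$ have columns $e_t,g_t,b_t$ for $0\le t<T$. We write $E_t,G_t$ for the first $t$ columns, and $K_t,\Sigma_t,L_t$ for the leading $t\times t$ blocks.

### A.2. Preliminaries

**Proof of Lemma 4.1.** Let $a_i$ be the $i$th row of $\sigma Z/\sqrt N$, and let $\varphi$ be the standard Gaussian density. Given $Y_0$ and these rows, the density of $Y_1,\dots,Y_t$ is
$$
\prod_i\prod_{s<t}\varphi\big(Y_{s+1}^i-b_s^i-\langle a_i,g_s\rangle\big).
$$
Hold the outcomes fixed, so that $b_s$ and $g_s$ are fixed, and integrate out the $a_i$. The result is the product over $i$ of the $\mathcal N(0,\Sigma_t)$ density at $(Y_{s+1}^i-b_s^i)_{s<t}$. By (4.1), this equals
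$$
\prod_{s<t}(2\pi v_s)^{-N/2}\exp(-|e_s|^2/2).
$$
The ratio of consecutive densities gives the claim. ∎

In particular, Algorithm 1 maximizes the density $p_{\theta'}$ of the data. Let
$$
\kappa_t=\frac{|m_t-m_t'|^2}{2v_t'}+\frac N2\Big(\frac{v_t}{v_t'}-1-\log\frac{v_t}{v_t'}\Big)
$$
be the divergence between the two forecasts, so that $\mathrm{KL}(P_\theta\|P_{\theta'})=\mathbb E_\theta\sum_t\kappa_t$.

**Lemma A.1.** *For every realization of the data,*
$$
\sum_t\kappa_t\le\|B-B'\|_F^2+(N+\|E\|^2)\,\|\Sigma-\Sigma'\|_F^2 .
$$

**Proof.** Let $U=L'^{-1}L$, and let $U^\circ$ be its strictly lower triangular part. We first show that
$$
\|U^\circ\|_F^2+\sum_t\big(U_{tt}^2-1-\log U_{tt}^2\big)\le\|\Sigma-\Sigma'\|_F^2 . \tag{A.1}
$$
The left side equals $\operatorname{tr}(\Sigma'^{-1}\Sigma)-T-\log\det(\Sigma'^{-1}\Sigma)$. Adding the same nonnegative expression with the matrices exchanged gives $\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F^2$. Since $\Sigma,\Sigma'\succeq I$, (A.1) follows.

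Next, $B+EL^\top=B'+E'L'^\top$ and $e_t'=(m_t-m_t')/\sqrt{v_t'}+U_{tt}e_t$. Hence the matrix with columns $(m_t-m_t')/\sqrt{v_t'}$ equals $(B-B')L'^{-\top}+EU^{\circ\top}$. Now use $\|L'^{-1}\|\le1$, $U_{tt}^2=v_t/v_t'$ and (A.1). ∎

**Lemma A.2.** *Let $y\sim\mathcal N(m,v)$ with $|m|\le m_*$ and $v\in[1,2]$. For $g,g'\in\mathcal G$, we have $\operatorname{Var}g(y)\ge c$, and the covariance matrix of $(g(y),g'(y))$ is at least $c\|g-g'\|_2^2I_2$. Here $c>0$ depends only on $m_*$.*

**Proof.** The law of $y$ has density at least $c$ on $[-1,1]$ and mass at least $c$ on each adjacent half-line. For $u=ag+a'g'$, it follows that
$$
\operatorname{Var}u(y)\ge c\min_z\big[2(a+a')^2+2z^2+\|u-z\|_2^2\big]\ge c\big[2(a+a')^2+\tfrac12\|u\|_2^2\big].
$$
Taking $(a,a')=(1,0)$ gives the first claim. The second follows from $a(g-g')=u-(a+a')g'$ and the symmetric identity for $a'$. ∎

### A.3. Proof of Theorem 5.1

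We may assume that $N$ is large. Put $T_0=\lfloor T/8\rfloor$. Split the units into two halves whose sizes differ by at most one. For $k=1,2$, let $\Pi_k$ be the orthogonal projection onto vectors that are supported on half $k$ and sum to zero.

**Step 1: The messages span many directions.** By Lemma 4.1 and Theorem D.1, with probability $1-Ce^{-cN}$,
$$
\|E\|\le3\sqrt N,\qquad s_{\min}(\Pi_kE_{T_0})\ge\sqrt N/4\quad(k=1,2). \tag{A.2}
$$
Since $\sum_{s<t}L_{ts}^2=\Sigma_{tt}-v_t\le1$, this implies $|m_t|\le5\sqrt N$ for all $t\ge-1$.

Fix $0\le t<T_0$, and let $H$ project onto the orthogonal complement of $g_0,\dots,g_{t-1}$. Given $\mathcal F_{t-1}$, the coordinates of $g_t$ are independent. If $|m_{t-1}|\le5\sqrt N$, then at least $3N/4$ units have $|m_{t-1}^j|\le10$, and their messages have conditional variance at least $c$.

The corresponding diagonal entries of $H$ sum to at least $3N/4-t\ge N/2$. Lemma D.3 and Markov's inequality therefore give $|Hg_t|^2\ge cN$, except with probability $e^{-cN}$.

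Let $\Omega$ be the event that (A.2) holds and that this bound holds for all $t<T_0$. Then $P_\theta(\Omega)\ge1-Ce^{-cN}$. On $\Omega$, for $1\le t\le T_0$, we have $\det K_t\ge c^t$ and $\det(I+K_t)\le2^t$. The arithmetic–geometric mean inequality yields
$$
\operatorname{tr}(K_t\Sigma_t^{-1})\ge\operatorname{tr}\big(K_t(I+K_t)^{-1}\big)\ge c_1t \tag{A.3}
$$
for a universal $c_1>0$.

**Step 2: Choosing senders and receivers.** For $1\le t\le T_0$, define the $\mathcal F_{t-1}$-measurable matrix $\Theta_t=(\sigma^2/N)G_tL_t^{-\top}$. The Cholesky equations give $(L_{ts})_{s<t}=\Theta_t^\top g_t$, so
$$
m_t=b_t+E_t\Theta_t^\top g_t. \tag{A.4}
$$
We have $\Theta_t\Theta_t^\top=(\sigma^4/N^2)G_t\Sigma_t^{-1}G_t^\top$. Hence $\|\Theta_t\|^2\le1/N$, and every row of $\Theta_t$ has squared norm at most $\sigma^4t/N^2$. On $\Omega$, (A.3) gives $\|\Theta_t\|_F^2\ge c_1\sigma^4t/N$.

Set $m_*^2=50/c_1$, and discard the rows $j$ with $|m_{t-1}^j|>m_*$. On $\Omega$ there are at most $c_1N/2$ of them. Choose the half of the population whose remaining rows have the larger total squared norm. Let $J$ be the set of those rows, and let $\Pi$ be the projection belonging to the *other* half. These choices are $\mathcal F_{t-1}$-measurable.

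Write $\Theta_{t,J}$ for the rows in $J$, and put
$$
X_t=\Pi E_t\Theta_{t,J}^\top,\qquad \tau_t=\operatorname{tr}\big[X_tX_t^\top(I+X_tX_t^\top)^{-1}\big].
$$
On $\Omega$, we have $\|\Theta_{t,J}\|_F^2\ge c_1\sigma^4t/(4N)$. By (A.2), $\|X_t\|\le3$ and $\|X_t\|_F^2\ge c\sigma^4t$. Consequently,
$$
\sum_{t=1}^{T_0}\tau_t\ge c\sigma^4T^2\quad\text{on }\Omega. \tag{A.5}
$$

**Step 3: A wrong message function gives wrong forecasts.** Fix a candidate $\theta'$. Condition on $\mathcal F_{t-1}$ and on $(Y_t^j)_{j\notin J}$. This fixes $\Pi E_t$ and $\Pi E_t'$. It also fixes $\Pi b_t$ and $\Pi b_t'$, because $\Pi\mathbf 1=0$. Applying (A.4) to both specifications gives
$$
\Pi(m_t-m_t')=x+X_t\,g(Y_t^J)-X_t'\,g'(Y_t^J),
$$
where $x$, $X_t$ and $X_t'=\Pi E_t'\Theta_{t,J}'^\top$ are fixed.

The coordinates of $Y_t^J$ remain independent Gaussians with means bounded by $m_*$. Apply Lemma D.3 to the pairs $(g(Y_t^j),g'(Y_t^j))$ and the matrix $H=[X_t,-X_t']$. Since $HH^\top\succeq X_tX_t^\top$, Lemma A.2 gives
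$$
\mathbb E\Big[\exp\Big(c\|g-g'\|_2^2\,\tau_t-\tfrac1{16}|m_t-m_t'|^2\Big)\,\Big|\,\mathcal F_{t-1}\Big]\le1 .
$$
The exponent is $\mathcal F_t$-measurable, so the product over $1\le t\le T_0$ has mean at most one. With probability at least $1-\alpha$, every candidate therefore satisfies
$$
c\|g-g'\|_2^2\sum_{t=1}^{T_0}\tau_t\le\frac1{16}\sum_t|m_t-m_t'|^2+\log(M/\alpha). \tag{A.6}
$$

**Step 4: The selected forecasts are accurate.** The Hellinger affinity of the two forecasts is $e^{-D_t}$, where
$$
D_t=\frac{|m_t-m_t'|^2}{4(v_t+v_t')}+\frac N2\log\frac{v_t+v_t'}{2\sqrt{v_tv_t'}}\ge\frac1{16}|m_t-m_t'|^2+cN(v_t-v_t')^2 .
$$
Successive conditioning shows that $\sqrt{p_{\theta'}/p_\theta}\,\exp(\sum_tD_t)$ has mean one. With probability at least $1-\alpha$, every candidate thus satisfies
$$
\sum_tD_t\le\tfrac12\log(p_\theta/p_{\theta'})+\log(M/\alpha).
$$
If $\theta\in\mathcal M$, the first term is nonpositive for $\theta'=\hat\theta$. Otherwise, compare $\hat\theta$ with the candidate $\theta^*$ of smallest divergence. We have $p_{\hat\theta}\ge p_{\theta^*}$ and $\mathbb E(\log p_\theta/p_{\theta^*})_+\le1+\mathrm{KL}(P_\theta\|P_{\theta^*})$, so Markov's inequality applies at a further cost of $\alpha$. In both cases,
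$$
\sum_t\big(|m_t-m_t'|^2+N(v_t-v_t')^2\big)\le CR\qquad\text{for }\theta'=\hat\theta. \tag{A.7}
$$
Combining (A.5), (A.6) and (A.7) proves the theorem. ∎

## B. Minimax Rates

State evolution measures certain Gaussian averages of $g$ very accurately. We first show that these averages carry only $O(\log^3N)$ bits. We then show that, once they are fixed, the experiment has at most order $n$ samples left.

For bounded $u$ supported on $[-1,1]$, define
$$
[u]_h=\sup\big|\mathbb E\,u(m+\xi)\,F\big(h(m+\xi,w)+\xi'\big)\big| .
$$
Here $\xi,\xi'$ are independent standard Gaussians. The supremum is over $m\in\mathbb R$, $w\in\{0,1\}$ and measurable $F$ with $|F|\le1$.

**Lemma B.1.** *For each $h$, the class $\mathcal G$ can be partitioned into at most $\exp(C\log^3N)$ cells, within each of which $[g-g']_h+[g^2-g'^2]_h\le N^{-3}$.*

**Proof.** The $k$th derivatives of $y\mapsto\varphi(y-m)$ and $x\mapsto\mathbb EF(x+\xi')$ are bounded by $\sqrt{k!}$. The first bound follows from Fourier inversion. The second follows from Cauchy–Schwarz and the norm of the $k$th Hermite polynomial. Expanding both functions at zero gives
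$$
[u]_h\le\max_w\sum_{k,l\ge0}\frac1{\sqrt{k!\,l!}}\Big|\int_{-1}^1u(y)\,y^k\,h(y,w)^l\,dy\Big| .
$$
For $|u|\le2$, the terms with $\max(k,l)>C\log N$ contribute at most $N^{-3}/4$. Form the cells by rounding the remaining $O(\log^2N)$ integrals, for both $g$ and $g^2$, to precision $cN^{-3}$. ∎

**Lemma B.2.** *Let $g\in\mathcal G_\beta$ and let $(h,\mu,\sigma)$ be stable. Let $\theta'=(g',h',\mu',\sigma)$ satisfy $\|g-g'\|_\infty\le\delta$ and*
$$
[g-g']_h+[g^2-g'^2]_h+\|h-h'\|_\infty+|\mu-\mu'|\le N^{-2}.
$$
*Then $\mathrm{KL}(P_\theta\|P_{\theta'})\le C(1+n\delta^2)$.*

**Proof.** Write $\Delta=g-g'$ and $\Delta_t=\Delta(Y_t)$. By Lemma A.1, it suffices to prove
$$
N\sum_t\mathbb E\bar\Delta_t^2\le C(1+T\delta^2),\qquad N\,\mathbb E\|K-K'\|_F^2\le C(1+T^2\delta^2). \tag{B.1}
$$
Indeed, $\|K-K'\|_F\le2T$ always holds, so the event $\|E\|>3\sqrt N$ contributes $O(1)$ by Theorem D.1. For the same reason, we may restrict the second expectation to $\mathcal A=\{\|Z\|\le3\sqrt N\}$.

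Since $v_{-1}\ge1$, we can split an independent standard Gaussian summand $\epsilon_{-1}$ off $Y_0$. Every $Y_t$ then equals $\epsilon_{t-1}$ plus a vector independent of $\epsilon_{t-1}$.

**Step 1: The difference occurs at the later time.** Let $u$ be $\Delta$ or $g^2-g'^2$. Let $a\in[-1,1]^N$ be determined by $Y_0,\dots,Y_{t-1}$. Integrating over $\epsilon_{t-1}$ gives
$$
\mathbb E\langle a,u(Y_t)\rangle^2\le4N\delta^2+N^2[u]_h^2 . \tag{B.2}
$$
This proves the first part of (B.1) and handles the diagonal of $K-K'$. For $s<t$,
$$
N(K-K')_{st}=\langle g_s',\Delta_t\rangle+\langle\Delta_s,g_t\rangle ,
$$
and (B.2) handles the first term. It remains to show that
$$
\sum_{s<t}\mathbb E\,1_{\mathcal A}\langle\Delta_s,g_t\rangle^2\le C(1+NT^2\delta^2). \tag{B.3}
$$

**Step 2: Fluctuations of the remaining term.** Fix $s<t$. Put $\zeta_j=\Delta(Y_s^j)g(Y_t^j)$ and $\xi_j=(\epsilon_{s-1}^j,\epsilon_s^j)$. Let $\mathbb E_j$ integrate out $\xi_j$, and let $\partial_j=1-\mathbb E_j$. These are commuting orthogonal projections, and they commute with multiplication by $1_{\mathcal A}$. All expectations in Steps 2 and 3 are restricted to $\mathcal A$. We have
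$$
\mathbb E\Big(\sum_j\partial_j\zeta_j\Big)^2=\sum_{j,k}\mathbb E\big[(\partial_k\partial_j\zeta_j)(\partial_j\partial_k\zeta_k)\big]\le\sum_{j,k}\mathbb E(\partial_k\zeta_j)^2 .
$$

Let $Y^{(k)}$ be the trajectory with $\xi_k$ replaced by zero. On $\mathcal A$, stability makes each update (3.1) a $\rho$-contraction. Thus
$$
|g(Y_r)-g(Y_r^{(k)})|\le C\rho^{r-s}|\xi_k|\qquad(r\ge s). \tag{B.4}
$$
For $j\ne k$, the factor $\Delta(Y_s^j)$ does not depend on $\xi_k$. Hence
$$
\sum_{j\ne k}\mathbb E(\partial_k\zeta_j)^2\le\delta^2\,\mathbb E|g(Y_t)-g(Y_t^{(k)})|^2\le C\delta^2 .
$$
The term $j=k$ is at most $\delta^2$. Therefore
$$
\mathbb E\Big(\sum_j\partial_j\zeta_j\Big)^2\le CN\delta^2. \tag{B.5}
$$

**Step 3: Feedback from a unit to itself.** Fix $j$. Let $y_s=Y_s^j$ and, for $r\ge s$, let
$$
y_{r+1}=\big(Ag(Y_r^{(j)})\big)^j+h(y_r,W_{r+1}^j)+\epsilon_r^j .
$$
Then $y_t$ depends on $\xi_j$ only through $h(Y_s^j,W_{s+1}^j)+\epsilon_s^j$. By the definition of the seminorm,
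$$
|\mathbb E_j\,\Delta(Y_s^j)g(y_t)|\le[\Delta]_h .
$$

To compare $y_t$ with $Y_t^j$, hold $Y_0$ and all the noise fixed. Running both $Y$ and $Y^{(j)}$ applies $Z$ to at most $2T$ vectors. Orthonormalize them in order, obtaining $q_1,q_2,\dots$. Each $q_k$ is determined by $Zq_1,\dots,Zq_{k-1}$. By rotational invariance, $Zq_k$ is standard Gaussian given these vectors.

Thus $\chi^2=\sum_k((Zq_k)^j)^2$ has mean at most $2T$ given the noise. For every $x$ in the span of the $q_k$,
$$
|(Ax)^j|\le(1+\chi)\,|x|/\sqrt N .
$$
Subtracting the recursions for $Y_r^j$ and $y_r$ and using (B.4) gives, on $\mathcal A$,
$$
|Y_t^j-y_t|\le C(t-s)\rho^{t-s}\,|\xi_j|\,(1+\chi)/\sqrt N .
$$
By the inequalities of Jensen and Minkowski,
$$
\mathbb E\Big(\sum_j\mathbb E_j\zeta_j\Big)^2\le CN^2[\Delta]_h^2+CNT\delta^2(t-s)^2\rho^{2(t-s)} .
$$
Adding (B.5) and summing over $s<t$ proves (B.3). ∎

**Proof of Theorem 5.2.** Put $d=\lceil n^{1/(2\beta+1)}\rceil$. Then $d\ge\log^4N$ and $nd^{-2\beta}\le d$.

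*(a)* Fix a nonzero smooth $\phi$ supported on $[0,1]$. For $\omega\in\{0,1\}^d$ and $|y|\le1$, let
$$
g_\omega(y)=y+ad^{-\beta}\sum_{k=0}^{d-1}\omega_k\,\phi(2dy-k).
$$
For a small constant $a$, these functions lie in $\mathcal G_\beta$. The Varshamov–Gilbert bound provides $2^{d/8}$ strings at mutual Hamming distance at least $d/8$ (Tsybakov, 2009, Lemma 2.9). Their functions have mutual squared distance at least $ca^2d^{-2\beta}$.

For large $N$, one cell of Lemma B.1 contains at least $2^{d/16}$ of them. By Lemma B.2, their pairwise divergences are at most $C(1+a^2d)$. By Fano's inequality, any rule for choosing among them has worst-case error probability at least
$$
1-\frac{C(1+a^2d)+\log2}{(d/16)\log2}.
$$
This is at least $1/2$ for small $a$ and large $N$. Applying it to the function nearest to $\tilde g$ proves (a).

*(b)* The class $\mathcal G_\beta$ can be partitioned into $e^{Cd}$ sets of sup-norm diameter $d^{-\beta}$ (Kolmogorov and Tikhomirov, 1961). For each $(h',\mu')$ in an $N^{-3}$-net of $\mathcal H\times[-1,1]$, intersect these sets with the cells of Lemma B.1 for $h'$. Choose one $g'$ from each nonempty intersection. The resulting list has $\log M\le C(d+\log^3N)\le Cd$.

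For $|u|\le2$ we have $[u]_h\le[u]_{h'}+2\|h-h'\|_\infty$. So for large $N$, some candidate satisfies Lemma B.2 with $\delta=d^{-\beta}$. Hence $R\le Cd/\alpha$. Since $n\le2\sigma^4T^2$, Theorem 5.1 completes the proof. ∎

## C. Estimation of Counterfactual Evolutions

### C.1. Proof of Theorem 5.3

Put $\eta=\sqrt R\,(T^{-1}+N^{-1/2})$. For a function $f(y,w)$ that is constant in $y$ on both outer half-lines, write $f_t=f(Y_t,W_{t+1})$ and
$$
\|f\|_*^2=\sum_w\big(f(-1,w)^2+f(1,w)^2+\|f(\cdot,w)\|_2^2\big).
$$
Every Gaussian $y$ with variance at least one satisfies $\mathbb Ef(y,w)^2\le\|f\|_*^2$. The conditions on $Y_0$ and on the arm sizes give $\mathbb E|f_0|^2\ge cN\|f\|_*^2$.

**Step 1: All four components are accurate.** Let $\gamma=\mathbb E\bar g_0$. For each candidate, put $\Delta=g-g'$ and $u=h-h'+(\mu-\mu')\gamma$. The coordinates of $Y_0$ are independent, as are those of $Y_1$ given $Y_0$. By Bernstein's inequality, with probability at least $1-\alpha$, for all candidates, $f\in\{\Delta,u\}$ and $t\in\{0,1\}$,
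$$
\frac{|f_t|}{\sqrt N}\le C(\|f\|_*+\eta),\qquad \|u\|_*\le C\Big(\frac{|u_0|}{\sqrt N}+\eta\Big),\qquad|\bar g_0-\gamma|\le C\eta .
$$

Work also on the events of Section A.3, and take $\theta'=\hat\theta$. Theorem 5.1 gives $\|\Delta\|_*\le C\eta$, so $|K_{0t}-K_{0t}'|\le C\eta$ for $t=0,1$. Since $v_0=1+\sigma^2K_{00}$ and $K_{00}\ge c$ on $\Omega$, (A.7) gives $|\sigma-\sigma'|\le C\eta$.

Next, $m_0=b_0$ and $m_1=b_1+(\sigma^2K_{01}/v_0)(Y_1-b_0)$, where $|Y_1-b_0|\le C\sqrt N$. Thus (A.7) also gives $|b_t-b_t'|\le C\eta\sqrt N$ for $t=0,1$. Now
$$
b_t-b_t'=u_t+(\mu-\mu')(\bar g_t-\gamma)\mathbf 1+\mu'\bar\Delta_t\mathbf 1 .
$$
The case $t=0$ yields $\|u\|_*\le C\eta$. The case $t=1$ then yields $|\mu-\mu'|\,|\bar g_1-\bar g_0|\le C\eta$. Hence
$$
\varepsilon:=\|\Delta\|_*+\|h-h'\|_*+|\mu-\mu'|+|\sigma-\sigma'|\le\frac{C\eta}{|\bar g_1-\bar g_0|},
$$
and $\varepsilon\le C\eta$ if $\mu'=\mu$.

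**Step 2: Counterfactuals are Lipschitz in the specification.** Fix $\theta$, $\theta'$ and $w$. Run both systems with one fresh copy of $Z$, $Y_0$ and the noise. Let $x_t^2=\mathbb E[|Y_t-Y_t'|^2\mid Z]/N$.

Given $Z$ and the past, each coordinate of $Y_t'$ is Gaussian with variance at least one. Subtracting the two versions of (3.1) therefore gives
$$
x_{t+1}\le C\big(1+\|Z\|/\sqrt N\big)(x_t+\varepsilon),\qquad x_0=0 .
$$
All moments of $\|Z\|/\sqrt N$ are bounded uniformly in $N$. So the two counterfactuals differ by at most $\mathbb Ex_t\le C_t\varepsilon$. ∎

### C.2. Proofs for the Illustrative Example

**Proof of Proposition 3.1.** Under full treatment, $Y_1=(\frac12+\mu\bar g_0)\mathbf 1+\sqrt{v_0}\,e_0$. The coordinates of $Y_0$ are independent copies of $V$, so $\bar g_0$ and $v_0-v$ are $O(N^{-1/2})$ in $L^2$. Also, $\mathbb E\bar Y_2=\frac12+\mu\mathbb E\bar g_1+\mathbb E[L_{10}\bar e_0]$ with $|L_{10}|\le1$. The same calculation under control gives
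$$
\mathrm{TTE}_2^{\theta_\pm}=1+2\mu\,\mathbb Eg_\pm(\tfrac12+\sqrt v\,\xi)+O(N^{-1/2}),\qquad\xi\sim\mathcal N(0,1).
$$
The $\mathcal N(\frac12,v)$ density is larger at $y>0$ than at $-y$. Thus $\mathbb E\psi(\frac12+\sqrt v\,\xi)\ge c$ uniformly over $v\in[1,2]$, which proves the first claim.

For the second claim, define $V_t$ using the residuals of Lemma 4.1. The $V_t^i$ are independent copies of $V$, and $V_0=Y_0$. For $u,u'\in\{g_*,\psi\}$, let $S_t^{uu'}(Y)$ be the matrix with entries
$$
\frac1N\langle u(Y_r),u'(Y_s)\rangle-1_{\{r=s\}}\,\mathbb E[u(V)u'(V)],\qquad0\le r,s\le t .
$$
Let $a_t^u(Y)^2=N\sum_{s\le t}\overline{u(Y_s)}^{\,2}$. Define $S_t^{uu'}(V)$ and $a_t^u(V)$ in the same way from the panel $(V_t)$.

Oddness gives $\mathbb Eu(V)=0$. Markov's inequality and Theorem D.1 then provide $C_0=C_0(\alpha)\ge1$ such that, with probability at least $1-\alpha$,
$$
\|E\|\le3\sqrt N,\qquad\sqrt N\|S_{T-1}^{uu'}(V)\|_F\le C_0T,\qquad a_{T-1}^u(V)\le C_0\sqrt T .
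$$
Work on this event, and assume $C_0T\le\sqrt N$. The matrix with columns $u(V_s)$, $s<T$, then has norm at most $\sqrt{2N}$.

Put $x_t^2=\sum_{s\le t}|Y_s-V_s|^2$. Both $g_*$ and $\psi$ are 2-Lipschitz. As long as $x_t\le\sqrt N$, it follows that
$$
\sqrt N\|S_t^{uu'}(Y)\|_F\le C_0T+10x_t,\qquad a_t^u(Y)\le C_0\sqrt T+2x_t . \tag{C.1}
$$
By (4.1),
$$
Y_{s+1}-V_{s+1}=\mu\bar g_s\mathbf 1+\sum_{r\le s}(L-\sqrt vI)_{sr}\,e_r .
$$
Apply (A.1) with $\Sigma'=vI$, and use $(z-1)^2\le z^2-1-\log z^2$ for $z>0$. This gives
$$
\|L_{t+1}-\sqrt vI\|_F\le\sqrt2\,\|\Sigma_{t+1}-vI\|_F .
$$
By the choice of $v$, the matrix $\Sigma_{t+1}-vI$ is $\sigma^2$ times a combination of the four matrices $S_t^{uu'}(Y)$, with coefficients in $[-1,1]$. Hence
$$
x_{t+1}\le\tfrac18(C_0\sqrt T+2x_t)+17\sigma^2(C_0T+10x_t)\le\tfrac12x_t+18C_0\sqrt n .
$$
If $T/\sqrt N$ is small enough, then $36C_0\sqrt n\le\sqrt N$. Induction from $x_0=0$ gives $x_t\le36C_0\sqrt n$ for all $t\le T$. ∎

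**Proof of Theorem 5.4.** Use the preceding event under $\theta=\theta_+$, with $\alpha=0.1$, and take $\theta'=\theta_-$. Since $g_*\psi=0$,
$$
\|B-B'\|_F=2\mu\delta\,a_{T-1}^\psi(Y),\qquad\Sigma-\Sigma'=2\sigma^2\delta\big(S_{T-1}^{g_*\psi}(Y)+S_{T-1}^{\psi g_*}(Y)\big).
$$
By (C.1) and Lemma A.1, $\sum_t\kappa_t\le Cn\delta^2$ on this event. Choose $a$ small enough that this is at most $0.02$.

Define a law $Q$ as follows. At step $t$, it uses the transition of $P_{\theta_-}$ if $\sum_{s\le t}\kappa_s\le0.02$, and that of $P_{\theta_+}$ otherwise. This is well defined because $\kappa_t$ is $\mathcal F_t$-measurable.

Then $\mathrm{KL}(P_{\theta_+}\|Q)\le0.02$, so the total variation distance between these laws is at most $0.1$ by Pinsker's inequality. Moreover, $Q$ agrees with $P_{\theta_-}$ on the event $\{\sum_t\kappa_t\le0.02\}$, which has $P_{\theta_+}$-probability at least $0.9$. Therefore $\int\min(p_{\theta_+},p_{\theta_-})\ge0.8$, and every test errs with probability at least $0.4$ under one of the two specifications.

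Finally, for $T\le c\sqrt N$ with $c$ small, Proposition 3.1 separates the two effects by at least $c/\sqrt n$. Choosing the effect nearer to an estimate defines a test, and the claim follows. ∎

## D. Auxiliary Results

**Theorem D.1** (Davidson and Szarek, 2001). *For $p\ge q$, all singular values of a $p\times q$ standard Gaussian matrix lie in $[\sqrt p-\sqrt q-x,\ \sqrt p+\sqrt q+x]$ with probability at least $1-2e^{-x^2/2}$.*

**Theorem D.2** (Maurey, 1991). *Let $\zeta$ have independent blocks, each supported on a Euclidean set of diameter at most $D$. For convex $f\ge0$, put $\tilde f(z)=\inf_y\{f(z-y)+|y|^2/(4D^2)\}$. Then $\mathbb Ee^{\tilde f(\zeta)}\,\mathbb Ee^{-f(\zeta)}\le1$.*

**Lemma D.3.** *Let $\zeta$ have independent blocks in $[-1,1]$ or $[-1,1]^2$, and let $\Gamma$ be its covariance matrix. For every fixed matrix $H$ and vector $x$,*
$$
\mathbb E\exp\big(-\tfrac1{16}|x+H\zeta|^2\big)\le\exp\Big(-\tfrac1{32}\operatorname{tr}\big[(I+HH^\top)^{-1}H\Gamma H^\top\big]\Big).
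$$

**Proof.** Apply Theorem D.2 with $D^2=8$ and $f(z)=|x+Hz|^2/16$. With $r=x+Hz$,
$$
\tilde f(z)\ge\tfrac1{32}\inf_y\big(|r-Hy|^2+|y|^2\big)=\tfrac1{32}\,r^\top(I+HH^\top)^{-1}r .
$$
Jensen's inequality gives $\mathbb Ee^{-f(\zeta)}\le e^{-\mathbb E\tilde f(\zeta)}$. The second moment matrix of $x+H\zeta$ is at least $H\Gamma H^\top$, which completes the proof. ∎
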